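\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\argmin}{argmin}

\title{Locally Adaptive Multi-Objective Learning from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of keeping several prediction objectives small on every time interval of an adversarial data stream. Kaur, Gibbs, and Jordan obtain such a guarantee by combining an adaptive regret bound for Fixed Share with Sion's minimax theorem. We give a simpler proof, with the same algorithm and constants, in which one three-line inequality does the work of both. Applied to weights on the labels, the inequality solves the one-round game. Applied to weights on the objectives, it is the desired bound. The only other step is the choice of a finite subcover. Our proof needs less regularity than the appeal to Sion's theorem tacitly assumes, and a counterexample shows that the theorem is false with no regularity at all.
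\end{abstract}

\section{Introduction}

A forecaster that is unbiased over a year may be badly biased in every season. When the data distribution drifts, criteria such as multiaccuracy and regret should therefore hold over short windows of time. \citet{kaur2026} achieve this for a finite family of objectives. They weight the objectives by Fixed Share \citep{herbster1998} and predict with a minimax strategy for the weighted loss. Their main result, Theorem~2 of that paper, bounds every objective on every interval.

The proof of this result has two separate sources of complexity. The first is a regret bound, derived by introducing unnormalized weights and estimating their total from above and below. The second is a minimax theorem on spaces of probability measures, quoted from \citet{sion1958}. The second cannot simply be bypassed, since the result for a single objective already implies von Neumann's minimax theorem (Section~\ref{sec:theory}).

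In this work, we obtain both parts from the fact that a probability cannot exceed one. The resulting proof, given in full in Appendices~\ref{app:weights}--\ref{app:main}, uses no auxiliary weights and quotes neither a regret bound nor a minimax theorem.

One point about the statement needs care. \citet{kaur2026} apply Sion's theorem without listing its topological hypotheses. Read literally, for arbitrary Borel objectives, their theorem is false (Proposition~\ref{prop:counter}). We state a condition that those hypotheses imply and prove the full bound under it. For example, it suffices that the objectives be continuous in the prediction, or that they be continuous in the label.

\subsection{Peek at results}

Suppose Fixed Share receives gains whose average under its current weights is never positive. Then its normalizing constant is at most one, up to a second-order term, and each weight grows exponentially in its own cumulative gain. A weight starts any interval above a fixed floor and ends it at most one. Hence no cumulative gain can be large.

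We use this observation twice. First we put the weights on finitely many \emph{labels} and answer each weighting with a prediction of nonpositive expected loss. The empirical distribution of these answers is then good against each of the labels. By compactness, the minimax prediction has nonpositive weighted loss. This is exactly the condition needed to use the observation again, with the weights on the \emph{objectives}.

\subsection{Related work}

The minimax framework for online multi-objective learning is due to \citet{lee2022} and descends from approachability \citep{blackwell1956}. Lee et al.\ assume continuous losses and combine Sion's theorem with an exponential potential. The interval analysis of \citet{kaur2026} follows \citet{gradu2023} and \citet{gibbs2024}.

The shortest analyses of Fixed Share that we know work directly with the normalized weights \citep{cesabianchi2012,adamskiy2016}. The telescoping in our Lemma~\ref{lem:weights} comes from this line of work. These analyses concern regret only, and leave the minimax half of the theorem untouched.

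Proving the finite minimax theorem by playing multiplicative weights against best responses is the idea of \citet{freund1996}; \citet{assos2023} use it when one player has infinitely many actions. The statement of our Lemma~\ref{lem:game} is essentially a case of the theorem of \citet{fan1953}, and the passage to a finite subcover is classical. Our contribution is to arrange these ideas so that the inequality to be proved supplies its own minimax step. Our counterexample is a version of the larger-integer game of \citet{wald1945}, inspired by the nonmanipulable tests of \citet{dekel2006} and \citet{olszewski2009}, which exhibit the same failure of minimax.

\subsection{Preliminaries}

Features lie in a set $\gX$. Labels and predictions lie in $\gY=[a,b]$, and $\Delta(\gY)$ is the set of Borel probability measures on $\gY$. We are given a finite set $\gL$ of objectives $\ell:\gY\times\gX\times\gY\to[-1,1]$, where $\ell(p,x,y)$ is Borel in the prediction $p$ and label $y$ jointly. An adversary who sees the past chooses the data $(x_t,y_t)$ for $t\in[T]=\{1,\dots,T\}$.

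\begin{assumption}\label{as:reply}
For each $x\in\gX$ and $Q\in\Delta(\gY)$, some $p^*\in\gY$ satisfies $\E_{y\sim Q}[\ell(p^*,x,y)]\le 0$ for all $\ell\in\gL$.
\end{assumption}

Assumption~1 of \citet{kaur2026} also asks that $p^*$ minimize each expected objective. Neither their proof nor ours uses that clause.

A \emph{game} is a Borel function $u:\gY\times\gY\to[-1,1]$. We write $u(P,y)=\E_{p\sim P}[u(p,y)]$ and $u(p,Q)=\E_{y\sim Q}[u(p,y)]$, and set
\[
\val(u)=\inf_{P\in\Delta(\gY)}\ \sup_{y\in\gY}\ u(P,y).
\]

\begin{definition}[Regular game]\label{def:regular}
A game $u$ is \emph{regular} if, for some compact topology on $\Delta(\gY)$, either
\begin{enumerate}
\item[(a)] $P\mapsto u(P,y)$ is lower semicontinuous for every $y$, or
\item[(b)] $Q\mapsto u(p,Q)$ is upper semicontinuous for every $p$.
\end{enumerate}
\end{definition}

Sion's theorem on $\Delta(\gY)\times\Delta(\gY)$ requires one factor to be compact and the payoff to be semicontinuous on \emph{both} factors. Thus every game to which it applies is regular. In examples one takes the weak topology, which is compact. By the portmanteau theorem, (a) then holds if $u$ is lower semicontinuous in $p$, and (b) holds if $u$ is upper semicontinuous in $y$.

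\section{Methods}

\subsection{Fixed Share on a finite set}

Since we will run Fixed Share on two different sets, we define it for any nonempty finite set $A$. Fix $0<\eta\le1$ and $0<\gamma\le 1/2$. The weights start from the uniform distribution $q^{(1)}$ on $A$. On receiving gains $g^{(t)}\in[-1,1]^A$, which may depend on $q^{(t)}$, they become
\begin{equation}\label{eq:update}
q_i^{(t+1)}=(1-\gamma)\,\frac{q_i^{(t)}\exp(\eta g_i^{(t)})}{Z_t}+\frac{\gamma}{|A|},
\qquad Z_t=\sum_{j\in A}q_j^{(t)}\exp(\eta g_j^{(t)}).
\end{equation}
Every $q^{(t)}$ is a probability vector with entries in $[\gamma/|A|,1]$.

\subsection{Locally adaptive multi-objective learning}\label{sec:alg}

The algorithm of \citet{kaur2026} takes $A=\gL$. In round $t$ it does the following.
\begin{enumerate}
\item Observe $x_t$ and form the game $u^{(t)}(p,y)=\sum_{\ell\in\gL}q^{(t)}_\ell\,\ell(p,x_t,y)$.
\item Choose $P_t\in\argmin_{P\in\Delta(\gY)}\sup_{y\in\gY}u^{(t)}(P,y)$ and predict $p_t\sim P_t$.
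\item Observe $y_t$, set $\ell^{(t)}=\E_{p\sim P_t}[\ell(p,x_t,y_t)]$, and apply \eqref{eq:update} to the gains $\ell^{(t)}_\gL=(\ell^{(t)})_{\ell\in\gL}$.
\end{enumerate}
As in their paper, running the algorithm presupposes that the minimum in step~2 is attained. This is automatic in case (a) of Definition~\ref{def:regular}.

\section{Theory}\label{sec:theory}

We state the inequality and then its two applications; Appendix~\ref{app:proofs} contains the proofs. Squares of vectors are taken entrywise, and $|I|=s-r+1$ for an interval of rounds $I=[r,s]$.

\begin{lemma}\label{lem:weights}
Run \eqref{eq:update}, and suppose that $q^{(t)\top}g^{(t)}\le0$ for all $t\in I=[r,s]$. Then every $i\in A$ satisfies
\[
\sum_{t=r}^s g_i^{(t)}\le\eta\sum_{t=r}^s q^{(t)\top}(g^{(t)})^2+\frac1\eta\left(\log\frac{|A|}{\gamma}+2\gamma|I|\right).
\]
\end{lemma}

Taking $A$ to be a set of labels solves the one-round game.

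\begin{lemma}\label{lem:game}
Let $u$ be a regular game. If every $Q\in\Delta(\gY)$ has a reply $p\in\gY$ with $u(p,Q)\le0$, then $\val(u)\le0$.
\end{lemma}

Taking $A$ to be the set of objectives now gives the main theorem.

\begin{theorem}[Theorem 2 of \citet{kaur2026}]\label{thm:main}
Run the algorithm of Section~\ref{sec:alg} with $0<\gamma\le1/2$ and $0<\eta\le1$. Suppose that Assumption~\ref{as:reply} holds and that the games $u^{(t)}$ are regular. Then every interval $I=[r,s]\subseteq[T]$ satisfies
\begin{equation}\label{eq:main}
\max_{\ell\in\gL}\frac1{|I|}\sum_{t=r}^s\ell^{(t)}
\le\frac{\eta}{|I|}\sum_{t=r}^s q^{(t)\top}(\ell_\gL^{(t)})^2
+\frac1{\eta|I|}\left(\log\frac{|\gL|}{\gamma}+2\gamma|I|\right).
\end{equation}
\end{theorem}

Regularity is used only to show that $\val(u^{(t)})\le0$. If the minimax equality for $u^{(t)}$ is granted on any other grounds, Assumption~\ref{as:reply} gives this at once, and Lemma~\ref{lem:weights} is the entire proof. We therefore cover every instance in which the original argument is valid.

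Conversely, every proof of the theorem must establish a minimax statement. Take a single objective $u$, and let the learner play the same minimizer $P$ against the same label $y$ in every round. With $I=[T]$ and $\gamma=1/T$, \eqref{eq:main} gives $u(P,y)\le\eta+(\log T+2)/(\eta T)$. Letting $T\to\infty$ and then $\eta\to0$ yields $\val(u)\le0$. For step functions $u$, this is von Neumann's theorem, up to shifting and scaling the payoffs. The same connection explains why the regularity condition cannot be deleted.

\begin{proposition}\label{prop:counter}
For $\gY=[0,1]$ there is a single Borel objective with the following properties. It satisfies Assumption~\ref{as:reply}, with $p^*$ minimizing the expected objective. The minimum and supremum in step~2 of the algorithm are attained. Yet, for any deterministic tie-breaking rule, the adversary can make \eqref{eq:main} fail for $\eta=1/4$, $\gamma=1/16$, and every interval with $|I|\ge45$.
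\end{proposition}

\section{Application to Mean Estimation}

We check the hypotheses in the main case study of \citet{kaur2026}. Let $\gY=[0,1]$, and let $\gF$ be a finite class of functions $f:\gX\to[0,1]$. Let $c:\gY\times\gY\to[0,1]$ be a continuous loss whose expectation is minimized by predicting the mean, such as $c(p,y)=(p-y)^2$. We regard a baseline forecast $\tilde p$ as part of the feature $x$. The $N=2|\gF|+1$ objectives are
\[
\pm f(x)(y-p)\quad(f\in\gF),\qquad\text{and}\qquad c(p,y)-c(\tilde p,y).
\]
They measure multiaccuracy and excess prediction error, respectively.

\begin{corollary}\label{cor:mean}
Fix a width $\tau\ge1$ for which $\eta=\sqrt{(\log(2\tau N)+1)/\tau}\le1$, and set $\gamma=1/(2\tau)$. Then $\frac1\tau\sum_{t\in I}\ell^{(t)}\le2\eta$ for each of these objectives and each interval $I\subseteq[T]$ of length $\tau$.
\end{corollary}

\section{Discussion}

We have derived the local guarantee for multi-objective learning from a single estimate on a single weight. Table~\ref{tab:compare} compares this proof with the original, and with the shorter proof obtained by substituting the direct analysis of Fixed Share. Both of those need a second, independent theorem. In ours, the second half reuses the first and requires no new estimate.

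\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Proof & Interval bound & One-round game\\
\midrule
\citet{kaur2026} & auxiliary weights and a potential & Sion's theorem, quoted\\
With \citet{cesabianchi2012} & telescoping normalized weights & Sion's theorem, quoted\\
This paper & Lemma~\ref{lem:weights} & Lemma~\ref{lem:weights} and a finite subcover\\
\bottomrule
\end{tabular}
\caption{The ingredients of three proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

Put $v_t=q^{(t)\top}(g^{(t)})^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the hypothesis gives $Z_t\le1+\eta^2v_t\le e^{\eta^2v_t}$ for $t\in I$. Also $1-\gamma\ge e^{-2\gamma}$, because $\gamma\le1/2$. Dropping the term $\gamma/|A|$ from \eqref{eq:update} in each round of $I$, we get
\[
1\ \ge\ q_i^{(s+1)}\ \ge\ q_i^{(r)}\prod_{t=r}^s\frac{(1-\gamma)\exp(\eta g_i^{(t)})}{Z_t}
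\ \ge\ \frac{\gamma}{|A|}\exp\left(\sum_{t=r}^s\big(\eta g_i^{(t)}-\eta^2v_t-2\gamma\big)\right).
\]
Take logarithms and divide by $\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:game}}

Suppose that $\val(u)>\varepsilon$ for some $\varepsilon\in(0,1)$.

In case (a), the sets $\{P:u(P,y)>\varepsilon\}$, $y\in\gY$, form an open cover of $\Delta(\gY)$. Let $A\subseteq\gY$ index a finite subcover. Run \eqref{eq:update} on $A$ for $n\ge2$ rounds, with parameters $\eta=\varepsilon/2$ and $\gamma=1/n$. In round $k$, the vector $q^{(k)}$ is a distribution on labels, so it has a reply $p_k$. Use the gains $g^{(k)}_y=u(p_k,y)$, for which $q^{(k)\top}g^{(k)}=u(p_k,q^{(k)})\le0$. By Lemma~\ref{lem:weights}, the empirical distribution $\bar P$ of $p_1,\dots,p_n$ satisfies
\[
u(\bar P,y)=\frac1n\sum_{k=1}^n g_y^{(k)}\le\eta+\frac{\log(n|A|)+2}{\eta n}\qquad\text{for all }y\in A.
\]
For large $n$ the right side is at most $\varepsilon$. Then the subcover misses $\bar P$, a contradiction.

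In case (b), exchange the players. The game $w(y,p)=(\varepsilon-u(p,y))/2$ satisfies (a), and every $P$ has a reply $y$ with $w(y,P)\le0$ because $\val(u)>\varepsilon$. So $\val(w)\le0$ by case (a). But every $Q$ has a $p$ with $u(p,Q)\le0$, that is, $w(Q,p)\ge\varepsilon/2$. Hence $\val(w)\ge\varepsilon/2$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Averaging Assumption~\ref{as:reply} over $\ell\sim q^{(t)}$ shows that Lemma~\ref{lem:game} applies to $u^{(t)}$. By the choice of $P_t$,
\[
q^{(t)\top}\ell_\gL^{(t)}=u^{(t)}(P_t,y_t)\le\val(u^{(t)})\le0.
\]
Apply Lemma~\ref{lem:weights} with $A=\gL$ and $g^{(t)}=\ell^{(t)}_\gL$, and divide by $|I|$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

For irrational $z\in[0,1]$, let $d_1(z),d_2(z),\dots$ be its continued fraction digits. For rational $z$, set every $d_n(z)=1$. These functions are Borel, and every sequence of positive integers is the digit sequence of some $z$. Define
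\[
\ell(p,x,y)=u(p,y)=\mathbf 1\{d_n(y)>d_n(p)\text{ for infinitely many }n\}.
\]
Given $\mu\in\Delta(\gY)$, choose positive integers $m_n$ with $\mu\{z:d_n(z)\ge m_n\}\le2^{-n}$, and let $z_\mu$ have digits $(m_n)$. By the Borel--Cantelli lemma, $\mu$-almost every $z$ has $d_n(z)<d_n(z_\mu)$ for all large $n$. Therefore
\[
u(z_Q,Q)=0\quad\text{and}\quad u(P,z_P)=1\qquad\text{for all }P,Q\in\Delta(\gY).
\]
Since $u\ge0$, the first identity gives Assumption~\ref{as:reply} with the minimizer $p^*=z_Q$. The second gives $\max_y u(P,y)=1$ for every $P$, so every $P$ solves step~2.

Under a deterministic tie-breaking rule and constant features, $P_t$ is determined by the past. The adversary may thus play $y_t=z_{P_t}$, making $\ell^{(t)}=1$ in every round. The left side of \eqref{eq:main} is then $1$. The right side is $3/4+4\log(16)/|I|$, which is less than $1$ for $|I|\ge45$. \qed

\subsection{Proof of Corollary~\ref{cor:mean}}

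Given $Q$, let $p^*$ be its mean. At $p^*$ the multiaccuracy objectives have expectation zero, and the prediction error objective has expectation at most zero. So Assumption~\ref{as:reply} holds. The games $u^{(t)}$ are continuous in $p$, and hence regular. Since $q^{(t)\top}(\ell^{(t)}_\gL)^2\le1$, the right side of \eqref{eq:main} is at most $\eta+(\log(2\tau N)+1)/(\eta\tau)=2\eta$. \qed

\end{document}
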